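# Spare Columns in Hadamard Encoding: A Variance Staircase for Set-Valued Data under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract** In the frequency oracle IHFO of Zhao *et al.*, each of $d$ items receives a column of an $N\times N$ Walsh-Hadamard matrix. A user with $l$ items reports one private bit about a random row, and the aggregator applies one fast transform. The estimate is unbiased, with variance $l^2\coth^2(\varepsilon/2)$ per user. We ask how far this variance can be lowered if users may also write on the $N-d$ columns that carry no item, while the report format and, up to scale, the aggregator stay the same. Let $N=d^{a+o(1)}$ and $l=d^{\beta+o(1)}\to\infty$, with fixed $a>1$ and $0\le\beta<1$. Suppose that $\Lambda=(a-\beta)/(a-1)$ is not a power of two. We prove that the least variance of an exactly unbiased $\varepsilon$-locally private oracle of this form is
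$$(1+o(1))\,\frac{\pi}{2}\,2^{\lfloor\log_2\Lambda\rfloor}\,l\,\coth^2(\varepsilon/2).$$
The optimum is thus a staircase in the length of the row index. The lower bound covers every assignment of items to columns, and the upper bound uses a random assignment. We also prove that IHFO is exactly optimal in this format when $N\le2d$ and $l\le\frac15\log_2d$.

**Keywords** local differential privacy, frequency oracle, Hadamard encoding, $\Lambda(p)$ set

## 1 Introduction

Frequent itemset mining under local differential privacy (LDP) relies on frequency oracles that accept a whole set from each user. Zhao *et al.* [1] proposed such an oracle, IHFO. The user adds the Hadamard columns of her items and perturbs one random entry of the sum into a bit. Reports are short, and one Walsh-Hadamard transform recovers all frequencies without bias.

**Motivation and Challenges.** A sum of $l$ columns has entries of root mean square $\sqrt l$, but its largest entry is $l$. The noise is calibrated to the largest entry, so the variance is quadratic in $l$.

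However, the aggregator never reads a column that carries no item. A user can add any combination of these *spare columns* to flatten her vector, and no bias results. Each extra bit in the row index doubles the number of columns. How much variance do these bits remove?

Classical results on sets of characters imply that $d^{1+\Omega(1)}$ columns give variance linear in $l$, with an unspecified constant. Finding the constant is harder. A flat encoding is a nonlinear function of the column sum, and products of Hadamard columns are again columns. The nonlinear terms can therefore land on other items and bias them. This has to be controlled for all transactions at once.

**Contribution.** We determine the optimal variance, including its leading constant, for polynomially many columns and growing $l$, apart from a discrete set of exponents. Table 1 shows the case $l=d^{o(1)}$. For example, lengthening the index from $1.34\log_2d$ to $1.99\log_2d$ bits gains nothing asymptotically, whereas going on to $2.01\log_2 d$ bits halves the variance.

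**Table 1.** Optimal Variance for $l=d^{o(1)}$, $l\to\infty$

| Number of columns $N=d^{a+o(1)}$ | Limit of variance $/\,(l\coth^2(\varepsilon/2))$ |
|---|---|
| $a>2$ | $\pi/2$ |
| $4/3<a<2$ | $\pi$ |
| $8/7<a<4/3$ | $2\pi$ |
| $16/15<a<8/7$ | $4\pi$ |
| $a=1$ | $\infty$ |

Our results concern unbiased oracles in the format of IHFO (Definition 1).

- We prove the staircase law stated in the abstract (Theorem 2). Its lowest step begins at $N\approx d^2/l$. No other $\pm1$ matrix, of any size, improves on that step.
- We prove lower bounds at finite sizes (Theorem 3). For $N\le 2d$, IHFO is exactly optimal when $l\le\frac15\log_2d$.
- In the regime of Theorem 2, we compute an asymptotically optimal encoding in $O(N\log^2N)$ arithmetic operations (Theorem 4).

**Roadmap.** Section 2 reviews earlier work and defines the problem. Section 3 describes the oracle, and Section 4 contains the proofs. Section 5 concludes.

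## 2 Related Work and Preliminary

### 2.1 Related Work

Padding and sampling [2] has variance quadratic in $l$. PrivSet [3] and the wheel mechanism [4] reach order $l/\varepsilon^2$ for $\varepsilon\le1$, with other kinds of reports. Zhou *et al.* [5] clip a sum of random signs, which introduces a small bias and a logarithmic factor. Asi *et al.* [6] use randomized Hadamard projections for nearly unbiased mean estimation.

Flattening a vector with a redundant system is known as Kashin's representation [7]. Chen *et al.* [8] brought it into LDP. For columns of a Hadamard matrix, it is dual to comparing the $L^1$ and $L^2$ norms on their span.

Bourgain's $\Lambda(p)$ theorem [9, 10] bounds the ratio of these norms by a constant depending on $a$. For proportional subsets of columns, Talagrand [11] and Guédon *et al.* [12] obtained polylogarithmic bounds. Burstein *et al.* [13, 14] recently treated both problems by counting short descriptions of functions. Subspaces are a known obstruction for the Walsh system [12, 15]. To our knowledge, none of these works identifies a leading constant or a staircase.

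We use Bourgain's theorem only to remove a vanishing error. The main term is analyzed with the product that Salem and Zygmund [16] and McLeish [17] used for central limit theorems. We subsample this product in the spirit of Maurey's empirical method, and count descriptions as in [9, 13]. Lemma 1 is the standard cube argument of Szemerédi.

### 2.2 Definition

#### 2.2.1 Hadamard Transform

Let $G=\mathbb F_2^r$ and $N=2^r$. Column $v$ of the Hadamard matrix is the function $\chi_v(k)=(-1)^{v\cdot k}$ on $G$, so $\chi_u\chi_v=\chi_{u+v}$. Norms and inner products of functions use the uniform probability on $G$. We write
$$\hat f(v)=\mathbb E_k f(k)\chi_v(k),\qquad P_Sf=\sum_{v\in S}\hat f(v)\chi_v .$$
The *spectrum* of $f$ is the support of $\hat f$, and its size is the number of *terms* of $f$.

For a subspace $V$, the functions with spectrum in $V$ are those invariant under translation by $V^\perp$. For a coset $C$ of $V$, the map $P_C$ does not increase the supremum norm.

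#### 2.2.2 Problem Definition

Put $\tau=\tanh(\varepsilon/2)=(e^\varepsilon-1)/(e^\varepsilon+1)$.

**Definition 1** (Hadamard Oracle). *The items are identified with a set $E\subseteq G$ of $d$ columns. A user holding $T\subseteq E$, $|T|\le l$, draws $k\in G$ uniformly. She reports $k$ and a bit $z\in\{\pm1\}$, whose law may depend arbitrarily on $T$ and $k$. The aggregator adds $(c/\tau)z\chi_v(k)$ to its estimate for each $v\in E$, where $c>0$ is a public number called the level. We require that:*

1. *the probability of any report changes by a factor of at most $e^\varepsilon$ when $T$ changes ($\varepsilon$-LDP);*
2. *$\mathbb E[(c/\tau)z\chi_v(k)]=1_T(v)$ for all $T$ and all $v\in E$ (unbiasedness).*

With $n$ users, an item held by $n_v$ of them is estimated with variance $nc^2/\tau^2-n_v$. We call $c^2/\tau^2$ the variance per user. Let $c_*$ be the least possible level, over all $E$ and all response rules.

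All our bounds on $c_*$ are uniform in $\varepsilon$. The lower bounds use only sets of size exactly $l$, so they also hold when the length is public, as in the item-level model of [1].

#### 2.2.3 Tools

Linear programming duality gives, for $F\subseteq G$ and $y\in\mathbb R^F$,
$$\min\{\|g\|_\infty:\hat g|_F=y\}=\max\Big\{\sum_{v\in F}y_v\hat f(v): f=P_Ff,\ \|f\|_1\le1\Big\},\tag{1}$$
where $f$ and $g$ are real. We also use four known results.

- **Bourgain's theorem** [9, 10]. Let $p>2$, and keep each element of $G$ independently with probability $N^{2/p-1}$. With probability at least $1/2$, every $f$ with spectrum in the kept set satisfies $\|f\|_p\le A(p)\|f\|_2$.
- **Kneser's theorem** [18]. If $B,B'\subseteq G$ are nonempty and $H$ is the stabilizer of $B+B'$, then $|B+B'|\ge|B+H|+|B'+H|-|H|$.
- **Mean central limit theorem** [19]. A sum $X$ of independent centered variables bounded by $2$ satisfies $\mathbb E|X|\le\sqrt{2\operatorname{Var}(X)/\pi}+2$.
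- **Efron-Stein inequality** [20]. The variance of a function of independent variables is at most the sum of its expected conditional variances in the single variables.

### 2.3 Competitors

*IHFO* [1] is the Hadamard oracle with $\mathbb E[z\mid k]=(\tau/l)\sum_{v\in T}\chi_v(k)$. Its level is $l$, and it uses the smallest matrix that fits, so $N\le2d$. We count its dummy item as an ordinary item.

*Kashin encoding*, combined with Bourgain's theorem, gives a Hadamard oracle with $c^2=O_a(l)$. This is the best earlier bound we know in our regime.

*PrivSet and the wheel mechanism* fall outside Definition 1. We do not claim a smaller variance than theirs.

## 3 Method

### 3.1 Oracle with Spare Columns

For $T\subseteq E$, define
$$c_E(T)=\min\{\|g\|_\infty:\ \hat g(v)=1_T(v)\text{ for all }v\in E\}.$$
The coefficients of $g$ outside $E$ are the weights of the spare columns. The set $E$ is chosen once, at random, and published.

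**Algorithm 1.** Hadamard Oracle with Spare Columns

**Require:** the set $E$, the budget $\varepsilon$, and a level $c\ge\max_{|T|\le l}c_E(T)$.

1. *Encoding.* The user finds $g$ with $\hat g|_E=1_T$ and $\|g\|_\infty\le c$.
2. *Perturbation.* She draws $k$ uniformly and sets $z=1$ with probability $\frac12(1+\tau g(k)/c)$, and $z=-1$ otherwise. She sends $(k,z)$.
3. *Decoding.* The aggregator totals the bits of each row, applies the Hadamard matrix, and multiplies by $c/\tau$.

### 3.2 Computing the Encoding

The following routine is Blackwell's averaging procedure [21]. We apply it repeatedly to the residual, as in [7].

**Algorithm 2.** $\mathrm{Flatten}(y,\lambda,J)$, for $y\in\mathbb R^E$

1. Set $R=0\in\mathbb R^E$.
2. For $s=1,\dots,J$, set $g_s=\lambda\operatorname{sign}(\sum_{v\in E}R_v\chi_v)$ and $R\leftarrow R+y-\hat g_s|_E$.
3. Return $(g_1+\dots+g_J)/J$.

## 4 Analysis

### 4.1 Privacy Guarantee

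**Theorem 1.** *Algorithm 1 is $\varepsilon$-LDP and unbiased over all sets of size at most $l$. Hence $c_*\le\max_{|T|\le l}c_E(T)$.*

*Proof.* The row is independent of $T$. Given the row, each value of $z$ has probability between $(1-\tau)/2$ and $(1+\tau)/2$, and these numbers have ratio $e^\varepsilon$. Finally, $\mathbb E[(c/\tau)z\chi_v(k)]=\hat g(v)=1_T(v)$ for $v\in E$. □

### 4.2 Accuracy Analysis

From now on, $K\in\{1,2,4,\dots\}$ is a power of two.

**Theorem 2** (Staircase). *Fix $a>1$, $0\le\beta<1$ and $K$. Let $d\to\infty$ with $N=d^{a+o(1)}$, $l=d^{\beta+o(1)}$ and $l\to\infty$. Put $\Lambda=(a-\beta)/(a-1)$.*

1. *If $K<\Lambda$, then $c_*^2\ge(1-o(1))\frac\pi2Kl$.*
2. *If $\Lambda<2K$, then there are sets $E$ of size $d$ with $\max_{|T|\le l}c_E(T)^2\le(1+o(1))\frac\pi2Kl$.*

*In particular, if $\Lambda$ is not a power of two, then $c_*^2=(1+o(1))\frac\pi2\,2^{\lfloor\log_2\Lambda\rfloor}\,l$.*

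The factor $K$ arises because every $E$ contains many parallel affine subspaces of size $K$, on which column sums reinforce each other. The factor $\pi/2$ is the cost of replacing a Gaussian variable by its sign. The upper bound shows that a random $E$ has no further obstruction.

#### 4.2.1 Lower Bound

Put $L_K=2N(d/2N)^K$.

**Lemma 1.** *Let $|E|=d$ and $L_K\ge K$. There is a subspace $W$ of size $K$ such that the cosets of $W$ contained in $E$ cover at least $L_K$ points.*

*Proof.* The case $K=1$ is trivial. Suppose that $W$ has size $K/2$ and that its cosets inside $E$ cover a set $B$ with $|B|\ge L_{K/2}$. Then $|B|\ge K=2|W|$. The average of $|B\cap(B+h)|$ over $h\notin W$ is
$$\frac{|B|^2-|W||B|}{N-|W|}\ge\frac{|B|^2}{2N}\ge L_K .$$
Adjoin to $W$ an element $h$ that attains at least this average. □

**Theorem 3** (Lower Bound).

1. *If $K\ge l$ and $L_K\ge2K$, then $c_*=l$.*
2. *If $K\le l$ and $L_K\ge3l$, then $c_*^2\ge Kl/8$.*
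3. *If $K$ is fixed, $l\to\infty$ and $L_K/l\to\infty$, then $c_*^2\ge(1-o(1))\frac\pi2Kl$.*

*Proof.* Take any Hadamard oracle, and put $e_T(k)=\mathbb E[z\mid k,T]$. Let $x,x'$ be the probabilities of $z=1$ in one row under two transactions. Adding the constraints $x\le e^\varepsilon x'$ and $1-x'\le e^\varepsilon(1-x)$ gives $x-x'\le\tau$. Thus there is a function $e_0$ with $\|e_T-e_0\|_\infty\le\tau$ for all $T$. By unbiasedness,
$$\sum_{v\in T}\hat f(v)=\frac c\tau\langle f,e_T\rangle\quad\text{whenever }f=P_Ef.\tag{2}$$
Take $W$ from Lemma 1. The function $D=\sum_{w\in W}\chi_w=K1_{W^\perp}$ is nonnegative and has mean $1$.

For part 1, choose distinct cosets $u+W$ and $u'+W$ inside $E$, and $l$-subsets $T$ and $T'$ of them. The function $f=D(\chi_u-\chi_{u'})$ has $\|f\|_1=1$. By (2),
$$2l=(c/\tau)\langle f,e_T-e_{T'}\rangle\le2c.$$
IHFO attains $c=l$.

For parts 2 and 3, put $j=\lfloor l/K\rfloor$ and $s=\lfloor L_K/l\rfloor-1\ge2$. At least $js+1$ cosets lie inside $E$. Form $j$ disjoint groups of $s$ cosets, with fixed representatives, and reserve one more coset. Choose $u_h+W$ uniformly from group $h$, independently for $h=1,\dots,j$. Let $T$ be the union of the chosen cosets and $l-jK$ fixed points of the reserved coset. Define
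$$f_T=D\sum_{h=1}^j(\chi_{u_h}-\mathbb E_{u_h}\chi_{u_h}).$$
Then $\mathbb E_Tf_T=0$ and $\sum_{v\in T}\hat f_T(v)=jK(1-1/s)$. By (2),
$$jK(1-1/s)=\frac c\tau\,\mathbb E_T\langle f_T,e_T-e_0\rangle\le c\,\mathbb E_T\|f_T\|_1 .$$
In each fixed row, the $j$ summands are independent, centered, bounded by $2$, and of variance at most $1$. Hence
$$\mathbb E_T\|f_T\|_1\le\min\{\sqrt j,\ \sqrt{2j/\pi}+2\}.$$
The first bound gives part 2, since $jK\ge l/2$. The second gives part 3. □

In the regime of Theorem 2, $L_K/l=d^{(\Lambda-K)(a-1)+o(1)}$, so part 1 of that theorem follows.

For $K=1$, the argument uses only that the matrix has entries $\pm1$. Thus $c^2\ge(1-o(1))\frac\pi2l$ for every sign matrix used in this format, whenever $l\to\infty$ and $l=o(d)$.

**Corollary 1.** *Let $N\le2d$. If $l\le\frac15\log_2d$, then IHFO has the least level of any Hadamard oracle. If $l\le\sqrt d$ and $d$ is large, then $c_*^2=\Omega(l\min\{l,\log d\})$.*

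*Proof.* Here $L_K\ge2d\,4^{-K}$. For the first claim, take $l\le K<2l$. Then $L_K\ge2\cdot2^l\ge2K$, and part 1 applies. For the second, apply part 2 with the largest $K\le\min\{l,\frac15\log_2d\}$. □

#### 4.2.2 Random Columns

For the rest of Section 4.2 we assume the hypotheses of Theorem 2, part 2. All objects depend on $d$, and limits are taken as $d\to\infty$.

For $1\le j\le N$, let $\mathcal F_j$ consist of the functions
$$F=f\prod_h(1+\mathrm iq_h),\qquad\|f\|_2\le1,\quad\sum_h\|q_h\|_\infty^2\le\ln N,$$
where $f$ is complex, the $q_h$ are real, and $f$ and the $q_h$ have at most $j$ terms in total.

**Lemma 2.** *There are constants $A_1,A_2$ and sets $E$ of size $d$ with the following properties.*

- **(P1)** *Every $y\in\mathbb R^E$ equals $\hat g|_E$ for some $g$ with $\|g\|_\infty\le A_1\|y\|_2$.*
- **(P2)** *Uniformly over distinct $w_1,\dots,w_{2K}\in G$, we have $|\bigcap_h(E+w_h)|=o(l)$.*
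- **(P3)** *For every $j$ and $F\in\mathcal F_j$, some set $X$ with $|X|\le A_2j$ satisfies $\|P_{E\setminus X}F\|_2\le o(1)(1+\|F\|_2)$. The $o(1)$ is uniform in $j$ and $F$.*

*Proof.* Keep each column independently with probability $\delta=2d/N=N^{1/a-1+o(1)}$. With probability $1-o(1)$, at least $d$ columns are kept. The three properties pass to subsets, so it suffices to prove them for this random set $E$.

(P1) Fix $2<p<2a$. Eventually $\delta\le N^{2/p-1}$. With probability at least $1/2$, Bourgain's theorem and Hölder's inequality give $\|f\|_2\le A_1\|f\|_1$ for all $f=P_Ef$. Now apply (1).

(P2) Put $m=2K>\Lambda$. Then $N\delta^m\le lN^{-2\alpha}$ for some fixed $\alpha>0$ and all large $d$. Let $j=\lceil elN^{-\alpha}+\sqrt l\rceil$, so that $j=o(l)$ and $j\to\infty$. If an intersection has $m^2j$ points, we can greedily select $j$ of its points $x$ whose sets $x+\{w_1,\dots,w_m\}\subseteq E$ are disjoint. The probability that this happens for some shifts is at most
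$$N^m\binom Nj\delta^{mj}\le N^{m-\alpha j}=o(1).$$

(P3) Round the real and imaginary parts of all coefficients of $f$ and the $q_h$ to multiples of $N^{-10}$. Each factor $1+\mathrm iq_h$ has modulus at least $1$. Both $|f|$ and the product of these moduli are at most $\sqrt N$. Hence rounding changes $F$ by at most $1/N$ in the supremum norm. There are $N^{O(j)}$ rounded functions.

Fix a rounded $F$, and order $G$ by decreasing $|\hat F|$. The probability that the $t$-th element of $E$ occurs among the first $t\delta^{-1/2}$ positions is at most $(e\sqrt\delta)^t$. We have $\delta=N^{-\Omega(1)}$. For a large integer $A_2$, a union bound therefore excludes this event for all $j$, all rounded $F$ and all $t>A_2j$, with probability $1-o(1)$.

By Parseval's identity, the $t$-th element of $E$ then has $|\hat F|^2\le\sqrt\delta\,\|F\|_2^2/t$. Let $X$ consist of the first $A_2j$ elements of $E$, or all of $E$ if there are fewer. Then
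$$\|P_{E\setminus X}F\|_2^2\le\sqrt\delta\,(1+\ln N)\|F\|_2^2=o(1)\|F\|_2^2.\qquad\square$$

#### 4.2.3 Encoding inside One Coset

The next lemma explains why only powers of two occur. A coset that contains $2K-1$ items is no worse than one that contains $K$.

**Lemma 3.** *Let $C$ be a coset of a subspace, and let $B\subseteq F\subseteq C$ with $|F|<2K$. There is a real $q$ with spectrum in $C$ such that $\hat q|_F=1_B$ and $\|q\|_\infty^2\le K|B|$.*

*Proof.* We first note that nonempty sets with $|B'|+|B''|>2^s$ satisfy $|B'+B''|\ge2^s$. Let $H$ be the stabilizer of the sumset. The claim is clear if $|H|\ge2^s$. Otherwise $|B'+H|+|B''+H|$ is a multiple of $|H|$ exceeding $2^s$. It is thus at least $2^s+|H|$, and Kneser's theorem applies.

Put $t=|B|$. Let $f=P_Ff$ be real with $\|f\|_1=1$, and let $x_1\ge\dots\ge x_t$ be the values of $\hat f$ on $B$. By (1), followed by $P_C$, it suffices to prove $\sum x_h\le\sqrt{Kt}$. Since $x_h\le1$, we may assume that $t>K$ and $x_{K+1}>0$.

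Let $B_h$ be the first $h$ elements of $B$ in this order. For $1\le h\le K$, two applications of the sumset bound give
$$|B_h+B_{K+1-h}+B_{K+1}|\ge2K>|F|.$$
So $\hat f(u+v+w)=0$ for some $u,v,w$ in these three sets.

Any three signs satisfy $s_1s_2s_3\ge s_1+s_2+s_3-2$. Apply this to $\chi_u,\chi_v,\chi_w$, each multiplied by $\operatorname{sign}f$, and integrate against $|f|$. We obtain $0\ge\hat f(u)+\hat f(v)+\hat f(w)-2$, and hence
$$x_h+x_{K+1-h}+x_{K+1}\le2 .$$
In particular, $y=x_{K+1}\le2/3$. Summing over $h\le K$, and using $x_h\le y$ for $h>K$, gives
$$\sum_{h=1}^tx_h\le K(1-y/2)+(t-K)y\le\max\{K,2t/3\}\le\sqrt{Kt}.$$
The middle step uses linearity in $y\in[0,2/3]$, and the last uses $K<t<2K$. □

#### 4.2.4 Nonlinear Terms Fall on Spare Columns

**Lemma 4.** *Let $E$ satisfy (P3). Let $V\subseteq V'$ be subspaces with $|V|=O(1)$ and $|V'|=o(l)$, and put $E'=E+V$. Let $\mathcal C$ be a family of at most $l$ cosets of $V$, contained in $E'$ and lying in distinct cosets of $V'$. Suppose that their union $U$ satisfies*
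$$\max_{w\notin V'}|(U+w)\cap E'|=o(l).\tag{3}$$
*For $C\in\mathcal C$, let $b_C$ be real, with spectrum in $C$ and $\|b_C\|_\infty=O(l^{-1/2})$ uniformly. Put*
$$b=\sum_Cb_C,\qquad M_\theta=\prod_C(1+\mathrm i\theta b_C).$$
*Then $\|P_{E'}(M_\theta-1-\mathrm i\theta b)\|_2\to0$ for every fixed real $\theta$.*

*Proof.* The class $\mathcal F_j$ is closed under multiplication by characters. Hence (P3) also holds for $E'$, with constant $A_2|V|$.

Write $M=M_\theta$. All its subproducts are $O(1)$ in the supremum norm, because $|1+\mathrm ix|\le e^{x^2/2}$. For $v\in G$, let $C(v)$ be the member of $\mathcal C$ inside $v+V'$. If there is none, put $b_{C(v)}=0$. A superscript $(v)$ on a product means that the factor of $C(v)$ is omitted.

*Step 1: Subsampling.* Let $f$ have $o(l)$ terms and $\|f\|_2\le1$. Let $S\subseteq E'$ have size $O(l)$, and put $y_v=\widehat{fM^{(v)}}(v)$. We claim that
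$$\sum_{v\in S}|y_v|^2=O(1),\qquad\sum_{v\in S}|y_v|=o(\sqrt l).\tag{4}$$
The first bound follows from $|y_v-\widehat{fM}(v)|=O(l^{-1/2})$ and Parseval's identity.

For the second, fix $p\in(0,1)$ and take independent Bernoulli$(p)$ variables $\xi_C$. Define
$$Z=f\prod_C(1+\mathrm i\theta\xi_Cb_C/p),\qquad Y_v=\widehat{Z^{(v)}}(v).$$
Then $\mathbb EY_v=y_v$, and $\|Z\|_2=O_p(1)$ for every outcome. Put $\psi_C=(1+\mathrm i\theta\xi_Cb_C/p)^{-1}-1$, so that $\|\psi_C\|_\infty=O_p(l^{-1/2})$. If $C(v)$ does not exist, put $\psi_{C(v)}=0$. The Efron-Stein inequality gives
$$\sum_{v\in S}\mathbb E|Y_v-y_v|^2\le\frac{\theta^2}p\,\mathbb E\sum_{v\in S}\sum_{C\ne C(v)}\Big|\big[b_CZ(1+\psi_C)(1+\psi_{C(v)})\big]^\wedge(v)\Big|^2.\tag{5}$$
By Cauchy-Schwarz, every function $F$ satisfies
$$|\widehat{b_CF}(v)|^2\le O(1/l)\sum_{u\in C}|\hat F(u+v)|^2.\tag{6}$$
We expand the two brackets in (5) and bound the four resulting double sums, uniformly in $\xi$.

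- For $b_CZ$, every $u+v$ in (6) lies outside $V'$, since $C\ne C(v)$. By (3), each value of $u+v$ occurs $o(l)$ times. The sum is $o(1)\|Z\|_2^2$.
- For $b_CZ\psi_{C(v)}$, fix $v$ and sum (6) over $C$. This gives $O_p(l^{-2})$ for each $v$.
- For $b_CZ\psi_C$, fix $C$ and sum over $v$ by Parseval's identity. This gives $O_p(l^{-2})$ for each $C$.
- For $b_CZ\psi_C\psi_{C(v)}$, each of the $O(l^2)$ squared coefficients is $O_p(l^{-3})$.

Thus (5) is $o(1)$ for fixed $p$. By Markov's inequality, there is an outcome in which $\sum_S|Y_v-y_v|^2=o(1)$, at most $4pl$ cosets are selected, and $C(v)$ is selected for at most $4p|S|$ elements $v\in S$.

For this outcome, $Z\in\mathcal F_j$ with $j\le4p|V|l+o(l)$. Moreover, $Y_v=\hat Z(v)$ unless $C(v)$ is selected. By (P3), the vector $(y_v)_{v\in S}$ has Euclidean norm $o(1)$ outside a set of size $O(pl)+o(l)$, where the constant in $O(pl)$ does not depend on $p$. Cauchy-Schwarz and the first bound in (4) now give
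$$\limsup\ l^{-1/2}\sum_{v\in S}|y_v|=O(\sqrt p).$$
Letting $p\to0$ proves (4).

*Step 2: Small sets of columns.* We claim that
$$\|P_X(M-1)\|_2\to0\quad\text{whenever }X\subseteq G,\ |X|=o(l).\tag{7}$$
Choose $f=P_Xf$ with $\|f\|_2\le1$ and $\mathbb E_k[f(M-1)]=\|P_X(M-1)\|_2$. Differentiating the product gives
$$\frac{\mathrm d}{\mathrm dt}\mathbb E_k[fM_t]=\mathrm i\sum_{v\in U}\hat b(v)\,\widehat{fM_t^{(v)}}(v).$$
Since $|\hat b(v)|=O(l^{-1/2})$, Step 1 shows that this derivative tends to zero for each fixed $t$. It is also bounded uniformly for $|t|\le|\theta|$, by the proof of the first bound in (4). As $M_0=1$, dominated convergence proves (7).

*Step 3: All of $E'$.* Put $Q=M-1-\mathrm i\theta b$. Since $M\in\mathcal F_{O(l)}$, property (P3) gives a set $S$ with
$$U\subseteq S\subseteq E',\qquad|S|=O(l),\qquad\|P_{E'\setminus S}M\|_2=o(1).$$
Apply Step 1 with $f=1$, and let $X=\{0\}\cup\{v\in S:|y_v|>l^{-1/2}\}$. By (4), $|X|=o(l)$ and $\sum_{S\setminus X}|y_v|^2=o(1)$.

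On $X$, (7) and $|\hat b|=O(l^{-1/2})$ give $\|P_XQ\|_2=o(1)$. On $E'\setminus(S\cup X)$ we have $\hat Q=\hat M$, which contributes $o(1)$. For $v\in S\setminus X$, the identity $M=(1+\mathrm i\theta b_{C(v)})M^{(v)}$ gives
$$\hat Q(v)=y_v+\mathrm i\theta\,[b_{C(v)}(M-1)]^\wedge(v)+O(1/l).$$
The first and last terms have squared sum $o(1)$. The middle term involves only the coefficients of $M-1$ on $V'$. Its squared sum is therefore at most
$$\theta^2\sum_C\|b_CP_{V'}(M-1)\|_2^2=O(1)\,\|P_{V'}(M-1)\|_2^2,$$
which tends to zero by (7). □

#### 4.2.5 Upper Bound

*Proof of Theorem 2, part 2.* Take $E$ from Lemma 2, and let $T$ maximize $c_E(T)$ over $|T|\le l$. Pass to a subsequence along which $c_E(T)/\sqrt l$ tends to its upper limit. Fix $\eta>0$.

*Step 1: Choose the subspaces.* Let $\nu(V)$ be the number of cosets of $V$ that meet $T$. After passing to a further subsequence, the limits
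$$\nu_s=\lim\ \min_{\dim V\le s}\nu(V)/l$$
exist for all $s$. They decrease to some $\nu_\infty\ge0$. Fix $s$ with $\nu_s<\nu_\infty+\eta$, and let $V$ attain the corresponding minimum.

Call $|(T+w)\cap E|$ the popularity of $w$. Fix $j$, and let $V'$ be spanned by $V$ and the $j$ most popular shifts. By (P2), all but $o(l)$ points of $T$ are moved into $E$ by fewer than $2K$ of these shifts. Their popularities therefore sum to at most $2Kl+o(l)$. It follows that every $w\notin V'$ has popularity at most $2Kl/j+o(l)$. The choice of $s$ also gives $\nu(V)-\nu(V')\le\eta l$ for large $d$.

Letting $j\to\infty$ sufficiently slowly, we obtain $V'\supseteq V$ with
$$|V'|=o(l),\qquad\max_{w\notin V'}|(T+w)\cap E|=o(l),\qquad\nu(V)-\nu(V')\le\eta l.\tag{8}$$

*Step 2: Encode each coset.* Consider the cosets of $V$ that meet $T$. Discard those containing at least $2K$ points of $E$. By (P2), this removes $o(l)$ points of $T$. Among the rest, keep just one in each coset of $V'$ that contains any. By (8), this removes at most $2K\eta l$ further points.

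Let $\mathcal C$ be the kept family, $U$ its union, and $T_0=T\cap U$. Condition (3) follows from (8), because $U\subseteq T+V$ and $|V|$ is bounded.

For each $C\in\mathcal C$, apply Lemma 3 to $T\cap C\subseteq E\cap C$, and divide the resulting function by $\sqrt l$ to obtain $b_C$. These functions satisfy the hypotheses of Lemma 4. With $b=\sum b_C$ and $\sigma^2=\sum b_C^2$, we have
$$\hat b|_E=1_{T_0}/\sqrt l,\qquad0\le\sigma^2\le K.\tag{9}$$
The function $\sigma^2$ has spectrum in $V$, and so does every function of $\sigma^2$. Multiplication by such a function commutes with $P_{E'}$.

*Step 3: Flatten.* For a positive integer $m$, define
$$\varphi(x)=\frac4\pi\sum_{h}\Big(1-\frac h{m^2}\Big)\frac{\sin(hx/m)}h,\qquad
\rho(t)=\frac4{\pi m}\sum_{h}\Big(1-\frac h{m^2}\Big)e^{-h^2t/(2m^2)},$$
where both sums run over odd $h$ with $1\le h<m^2$. The function $\varphi$ is a Fejér mean of a square wave, so $|\varphi|\le1$. For $m\ge2$, the function $\rho$ is positive and decreasing. As $m\to\infty$,
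$$\rho(K)\to\frac2\pi\int_0^\infty e^{-Kx^2/2}\,\mathrm dx=\sqrt{\frac2{\pi K}}.$$
Fix $m$ with $1/\rho(K)\le\sqrt{\pi K/2}+\eta$, and put
$$g=\varphi(b)/\rho(\sigma^2).$$
By (9), $\|g\|_\infty\le\sqrt{\pi K/2}+\eta$.

The expansion $\log(1+\mathrm ix)=\mathrm ix+x^2/2+O(|x|^3)$ gives, uniformly over the rows,
$$M_\theta=\exp\big(\mathrm i\theta b+\theta^2\sigma^2/2+O(l^{-1/2})\big).$$
Writing $Q_\theta=M_\theta-1-\mathrm i\theta b$, we obtain
$$\sin(\theta b)=e^{-\theta^2\sigma^2/2}\,(\theta b+\operatorname{Im}Q_\theta)+O(l^{-1/2}).$$
Substitute this into $\varphi(b)$. The linear terms add up to exactly $\rho(\sigma^2)b$. So, up to $O(l^{-1/2})$, the difference $g-b$ is a fixed finite sum of terms $\operatorname{Im}Q_\theta$, each multiplied by a bounded function of $\sigma^2$. Lemma 4 now gives $\|P_{E'}(g-b)\|_2\to0$.

*Step 4: Remove the bias.* By (9), the residual $1_T-\sqrt l\,\hat g|_E$ has Euclidean norm at most $(\sqrt{2K\eta}+o(1))\sqrt l$. Represent it exactly by (P1), and add the result to $\sqrt l\,g$. This shows that
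$$c_E(T)/\sqrt l\le\sqrt{\pi K/2}+\eta+A_1\sqrt{2K\eta}+o(1).$$
Since $A_1$ does not depend on $\eta$, letting $\eta\to0$ completes the proof. □

### 4.3 Complexity Analysis

A report has $r+1=(a+o(1))\log_2d$ bits. The aggregator uses $O(n+N\log N)$ operations.

**Theorem 4.** *Let $E$ satisfy (P1), and let $c_0\ge\max_{|T|\le l}c_E(T)$. Given $A_1$ and $c_0$, a user can compute an exact encoding of level $c_0(1+(4A_1+2)/\sqrt r)$ in $O_{A_1}(N\log^2N)$ arithmetic operations.*

*Proof.* Suppose that $y=\hat g|_E$ for some $g$ with $\|g\|_\infty\le\lambda$. At each step of Algorithm 2,
$$R\cdot\hat g_s|_E=\lambda\Big\|\sum_vR_v\chi_v\Big\|_1\ge R\cdot y,\qquad\|y-\hat g_s|_E\|_2\le2\lambda.$$
So $\|R\|_2^2$ grows by at most $4\lambda^2$ per step. The output is bounded by $\lambda$, and its residual $R/J$ has norm at most $2\lambda/\sqrt J$.

First call $\mathrm{Flatten}(1_T,c_0,r)$, which leaves a residual $y_1$ with $\|y_1\|_2\le2c_0/\sqrt r$. Then make $r$ calls $\mathrm{Flatten}(y,A_1\|y\|_2,\lceil16A_1^2\rceil)$, each on the current residual $y$. By (P1), each call at least halves its norm. The outputs of these calls have total supremum norm at most $2A_1\|y_1\|_2$.

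Encode the last residual directly as $\sum y_v\chi_v$, which is bounded by $\sqrt d\,2^{-r}\|y_1\|_2\le\|y_1\|_2$. The sum of all outputs is exact and has the stated level. We have used $O_{A_1}(r)$ fast transforms. □

## 5 Conclusions

Spare columns reduce the variance of Hadamard encoding from quadratic to linear in the transaction length, without changing the form of the reports or of the aggregator. For polynomially many columns and growing length $l\le d^{1-\Omega(1)}$, the optimal constant is $\frac\pi2\,2^{\lfloor\log_2\Lambda\rfloor}$ whenever $\Lambda$ is not a power of two. When $\Lambda$ is a power of two, Theorem 2 only places the constant between the two adjacent steps.

The staircase law is asymptotic, and our proof gives no rate of convergence, so we make no claim about gains at practical sizes. The columns are chosen at random, and the user does more work than in IHFO. It remains open whether the same constants can be reached with explicit columns and user time polynomial in $l$ and $\log d$.
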